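# FOUR INEQUALITIES RULE OUT PERFECTLY TRUTHFUL SEQUENTIAL CALIBRATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A sequential calibration measure cannot be perfectly truthful, complete, and sound. Dewasurendra proved this by decomposing the Bayes risk of every bounded truthful measure over the forecast tree and differentiating it at a generic report. We give a finite proof that needs no decomposition. Under fair coin tosses, we turn two forecasters, one truthful and one clairvoyant, into the constant forecaster $2/5$, one round at a time. Four incentive constraints show that each change costs the first forecaster at most half of what it costs the second. Summing over rounds bounds the error of the wrong forecast by twice the truthful error, which proves the theorem and its quantitative form. The argument uses only the reports $0$, $2/5$, $1/2$, and $1$, and it needs neither an upper bound on the measure nor deterministic completeness. A separate example shows that its use of dependent outcomes cannot be avoided.

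## 1 INTRODUCTION

A calibration measure grades a sequence of probability forecasts against the outcomes that followed. Haghtalab et al. (2024) asked whether one measure can have three properties. It should be *complete*, charging $o(T)$ for correctly forecasting $T$ tosses of a coin. It should be *sound*, charging $\Omega(T)$ for forecasting a fixed wrong bias. It should also be *perfectly truthful*, so that reporting the true conditional probabilities is optimal under every outcome distribution.

The answer is no. Dewasurendra (2026) and, independently, Gokul et al. (2026) proved this impossibility. We give a short proof of Dewasurendra's main theorem and its quantitative corollary (Theorems 1 and 6 and Corollary 7 of that paper).

**Theorem 1 (Informal).** *On fair coin tosses, a perfectly truthful measure charges the constant forecast $2/5$ at most twice what it charges the correct forecast $1/2$, in expectation. Such a measure cannot be both complete and sound.*

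The proof reaches the wrong forecast by two routes. One starts from the truthful reports $(1/2,\dots,1/2)$. The other starts from the clairvoyant reports, which equal the outcomes. Both overwrite the reports by $2/5$ from left to right. Let $F_t$ and $G_t$ be the respective expected errors after $t$ replacements. We show that

$$2(F_t-F_{t-1})\le G_t-G_{t-1}.$$

The routes end at the same reports, so $F_T=G_T$. Summing over $t$ gives $F_T+G_0\le 2F_0$.

**Contributions.** The impossibility itself is known. This paper adds:

- A proof by a telescoping sum with four linear inequalities per round. Sections 4 and 5 contain all of it and invoke no outside result.
- As a consequence, the same impossibility when true probabilities and reports are confined to four values.
- An example showing that the theorem fails if truthfulness is required only for independent outcomes. The main proof does not depend on this example.

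## 2 RELATED WORK

**Truthful calibration.** Haghtalab et al. (2024) formulated the axioms and achieved truthfulness up to a constant factor. Qiao & Zhao (2025) excluded perfect truthfulness under an added decision-theoretic requirement. Hartline et al. (2026) achieved it in the batch model, where forecasts cannot react to earlier outcomes.

**The representation proof.** The argument of Dewasurendra (2026) has five stages. A limit over refining partitions shows that one side of a proper binary loss determines the other up to a constant. An induction then splits the Bayes risk into concave node entropies. Boundary limits and affine potentials normalize these entropies. A countability argument finds a report at which all of them are differentiable, so that the measure can be recovered from its Bayes risk there. A tangent inequality finishes the proof.

We need none of the five stages, and we do not reprove the representation theorem. We do borrow the observation behind it: the continuations after the two outcomes of a round can be chosen separately, and every choice gives a proper binary loss (Equation (15) there). Our two main inequalities are the two halves of that paper's Equation (6), applied to different pairs of losses. The new step is the comparison with a clairvoyant forecaster, which lets one use of each half replace exact additivity.

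**Hybrid arguments.** Gokul et al. (2026, Theorem 4.1) replace one round at a time and condition on a prefix to obtain a deviation at a single history. We use the same device. Their short argument assumes soundness against every miscalibrated distribution of report–outcome pairs, which is stronger than soundness against constant forecasts. It uses only independent outcomes, so by Proposition 7 below it cannot give the theorem considered here.

They treat constant-forecast soundness separately, in an appendix of about six pages. As summarized in their Section 2.1, that appendix bounds the ratio of wrong to truthful error by an odds ratio. For our two reports this ratio is $3/2$, which is better than our factor $2$. Our comparison rests on that summary. We have not examined the appendix's proof, or a second manuscript of Dewasurendra that they cite.

| Argument | Truthfulness for | Soundness against | Main tool |
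|---|---|---|---|
| Gokul et al., Section 4 | independent outcomes | all miscalibrated distributions | one hybrid sequence |
| Gokul et al., Appendix A | all distributions | constant forecasts | odds-ratio comparison |
| Dewasurendra | all distributions | constant forecasts | entropy representation |
| This paper | all distributions | constant forecasts | two hybrid sequences |

Table 1: The last three rows concern the axioms of Haghtalab et al. The first row concerns a different statement.

## 3 SETUP

A forecaster is a tree $A=(a_u)$ with a report $a_u\in[0,1]$ for each binary history $u$ of length less than $T$. On $x\in\{0,1\}^T$ it produces the reports $A(x)=(a_{x_{<1}},\dots,a_{x_{<T}})$. A calibration measure is a family of functions $M_T:\{0,1\}^T\times[0,1]^T\to[0,T]$. For an outcome distribution $P$, put

$$\mathrm{err}(P,A)=\mathbb E_{X\sim P}M_T(X,A(X)).$$

The tree $A$ is *truthful* for $P$ if $a_u=P(X_{|u|+1}=1\mid X_{1:|u|}=u)$ at every history of positive probability. Reports at other histories do not affect the error. We write $\mathbf 1_k$ for the all-ones vector of length $k$.

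**Definition 2 (The axioms).** A calibration measure is

- *perfectly truthful* if, for every $T$ and $P$, a truthful tree minimizes $\mathrm{err}(P,\cdot)$;
- *deterministically complete* if $M_T(x,x)=0$ for all $T$ and $x$;
- *product-complete* if $\mathbb E_{X\sim\mathrm{Ber}(\alpha)^{\otimes T}}M_T(X,\alpha\mathbf 1_T)=o(T)$ for each fixed $\alpha\in[0,1]$;
- *product-sound* if $\mathbb E_{X\sim\mathrm{Ber}(\alpha)^{\otimes T}}M_T(X,\beta\mathbf 1_T)=\Omega(T)$ for each fixed pair $\alpha\ne\beta$ in $[0,1]$.

Any tree $A$, including one with reports $0$ or $1$, generates a distribution $Q_A$: after history $u$, draw the next outcome from $\mathrm{Ber}(a_u)$. Since $A$ is truthful for $Q_A$, perfect truthfulness gives

$$\mathrm{err}(Q_A,A)\le \mathrm{err}(Q_A,A')\qquad\text{for all trees }A,A'. \tag{1}$$

## 4 THE TWO HYBRID SEQUENCES

Fix $T$ and a perfectly truthful $M=M_T$. Set $\beta=2/5$, and let $X$ be uniform on $\{0,1\}^T$. For $0\le t\le T$, define

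$$F_t=\mathbb E\,M\big(X,(\beta\mathbf 1_t,\tfrac12\mathbf 1_{T-t})\big),\qquad G_t=\mathbb E\,M\big(X,(\beta\mathbf 1_t,X_{>t})\big).$$

To isolate a round $t\ge1$, condition on its outcome $b\in\{0,1\}$ and let its report $p$ vary:

$$
\begin{aligned}
f_b(p)&=\mathbb E\big[M\big(X,(\beta\mathbf 1_{t-1},p,\tfrac12\mathbf 1_{T-t})\big)\,\big|\,X_t=b\big],\\
g_b(p)&=\mathbb E\big[M\big(X,(\beta\mathbf 1_{t-1},p,X_{>t})\big)\,\big|\,X_t=b\big].
\end{aligned}
$$

No tree can foresee fair coins. Once the future is fixed, however, the clairvoyant reports are the truthful reports for that deterministic future. We can attach either a fair or a deterministic future to each outcome of round $t$.

**Lemma 3 (Splicing).** *Choose any $\varphi_0\in\{f_0,g_0\}$ and $\varphi_1\in\{f_1,g_1\}$. For all $p,q\in[0,1]$,*

$$(1-q)\varphi_0(q)+q\varphi_1(q)\le(1-q)\varphi_0(p)+q\varphi_1(p). \tag{2}$$

*Proof.* Fix a prefix $u\in\{0,1\}^{t-1}$ and a suffix $y\in\{0,1\}^{T-t}$. Define a tree $A_p$ as follows.

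- At $u$, it reports $p$.
- In the subtree rooted at $ub$, it always reports $1/2$ if $\varphi_b=f_b$, and it reports $y_j$ in round $t+j$ if $\varphi_b=g_b$.
- At every other history, it reports $\beta$.

Draw the outcomes from $Q_{A_q}$. Conditional on reaching $u$, the expected error of $A_p$ is $(1-q)c_0(p)+qc_1(p)$, where, for $Y$ uniform on $\{0,1\}^{T-t}$,

$$
c_b(p)=\begin{cases}
\mathbb E_Y M\big(ubY,(\beta\mathbf 1_{t-1},p,\tfrac12\mathbf 1_{T-t})\big)&\text{if }\varphi_b=f_b,\\[2pt]
M\big(uby,(\beta\mathbf 1_{t-1},p,y)\big)&\text{if }\varphi_b=g_b.
\end{cases}
$$

The history $u$ has positive probability because $0<\beta<1$. On paths that avoid $u$, the trees $A_p$ and $A_q$ make identical reports. Hence (1) gives (2) with $c_b$ in place of $\varphi_b$. This holds for every $u$ and $y$, and averaging uniformly over both turns $c_b$ into $\varphi_b$. □

## 5 FOUR INEQUALITIES CONTRADICT SOUNDNESS

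We compare both hybrid steps with one number: the amount saved on outcome $0$ by lowering the report from $1/2$ to $\beta$.

**Lemma 4 (Step comparison).** *For $1\le t\le T$, we have $2(F_t-F_{t-1})\le G_t-G_{t-1}$.*

*Proof.* Put $s=f_0(\tfrac12)-f_0(\beta)$. Conditioning on $X_t$ gives

$$
\begin{aligned}
2(F_t-F_{t-1})&=[f_1(\beta)-f_1(\tfrac12)]-s,\\
2(G_t-G_{t-1})&=[g_1(\beta)-g_1(\tfrac12)]+[g_1(\tfrac12)-g_1(1)]+[g_0(\beta)-g_0(0)].
\end{aligned}
$$

Each of the four brackets is bounded by one instance of (2):

| Pair $(\varphi_0,\varphi_1)$ | Truth $q$ | Report $p$ | Inequality (2), rearranged |
|---|---|---|---|
| $(f_0,f_1)$ | $2/5$ | $1/2$ | $f_1(\beta)-f_1(\tfrac12)\le\tfrac32 s$ |
| $(f_0,g_1)$ | $1/2$ | $2/5$ | $g_1(\beta)-g_1(\tfrac12)\ge s$ |
| $(g_0,g_1)$ | $1$ | $1/2$ | $g_1(\tfrac12)-g_1(1)\ge0$ |
| $(g_0,g_1)$ | $0$ | $2/5$ | $g_0(\beta)-g_0(0)\ge0$ |

Therefore $2(F_t-F_{t-1})\le s/2\le G_t-G_{t-1}$. □

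**Theorem 5 (Impossibility).** *Every perfectly truthful calibration measure satisfies, for every $T$ and for $X$ uniform on $\{0,1\}^T$,*

$$\mathbb E\,M_T(X,\tfrac25\mathbf 1_T)\le 2\,\mathbb E\,M_T(X,\tfrac12\mathbf 1_T). \tag{3}$$

*Consequently, no perfectly truthful measure is both product-complete and product-sound, whether or not it is deterministically complete.*

*Proof.* Summing Lemma 4 over $t$ gives $2(F_T-F_0)\le G_T-G_0$. Since $G_T=F_T$ and $G_0\ge0$, we get $F_T\le2F_0$, which is (3). Product completeness at $\alpha=1/2$ would make the right side of (3) $o(T)$, while product soundness would make the left side $\Omega(T)$. □

Theorem 5 contains Theorem 6 of Dewasurendra (2026). It also contains Corollary 7 there, which asserts the factor $2$ for some report in $(1/3,2/3)\setminus\{1/2\}$ depending on the measure. Here the report $2/5$ serves for every measure.

**Corollary 6 (Four values suffice).** *Let $\Gamma=\{0,2/5,1/2,1\}$. Inequality (3) holds for every function $M_T:\{0,1\}^T\times\Gamma^T\to[0,\infty)$ that satisfies (1) for trees with reports in $\Gamma$.*

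*Proof.* The trees behind the four instances of Lemma 3 take values in $\Gamma$, and no step used an upper bound on $M_T$. □

For example, the impossibility persists when all probabilities are multiples of ten percent.

## 6 INDEPENDENT OUTCOMES PERMIT A TRUTHFUL MEASURE

The second inequality in Lemma 4 uses a distribution whose future is fair after one outcome and deterministic after the other. Every proof of Theorem 5 must use some distribution with dependent outcomes, as the following example shows.

Fix $x$, $p$, and $\theta\in[0,1]$. Draw independent signs $B_1,\dots,B_T\in\{-1,1\}$ with means $(x_t-p_t)^2-(x_t-\theta)^2$. With $z_+=\max\{z,0\}$, define

$$N_T(x,p)=\int_0^1\mathbb E\Big(\sum_{t=1}^T B_t\Big)_+\,d\theta,\qquad M^{\mathrm{ind}}_T(x,p)=N_T(x,p)-N_T(x,x).$$

Turning a quadratic score into a lottery is a known elicitation technique (Hossain & Okui, 2013). Witkowski et al. (2023) apply it event by event in forecasting competitions.

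**Proposition 7 (Independent outcomes).** *The family $M^{\mathrm{ind}}$ is a calibration measure that is deterministically complete, product-complete, and product-sound. Under every product distribution, the truthful tree minimizes its expected error among all trees.*

*Proof.* Replacing $p$ by $x$ can only lower the mean of each sign. Hence $0\le N_T(x,x)\le N_T(x,p)\le T$, so $M_T^{\mathrm{ind}}$ takes values in $[0,T]$. It vanishes at $p=x$.

Let the outcomes be independent with means $q_t$, and fix $\theta$ and a tree. Given all earlier outcomes and signs, $B_t$ has mean $(p_t-q_t)^2-(\theta-q_t)^2$. Therefore

$$\Pr(B_t=1\mid B_{<t})\ge\tfrac12\big(1-(\theta-q_t)^2\big),$$

with equality for the truthful tree. Generate the sign sequences of both trees from the same independent uniform variables $U_t\in[0,1]$, setting $B_t=1$ exactly when $U_t\le\Pr(B_t=1\mid B_{<t})$. In this coupling, each truthful sign is at most the corresponding sign of the other tree. Thus the truthful tree minimizes the expectation of $N_T$. The subtracted term $N_T(X,X)$ does not depend on the tree.

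Finally, a sum $S$ of $T$ independent signs has variance at most $T$, so $(\mathbb ES)_+\le\mathbb E S_+\le(\mathbb ES)_++\sqrt T$. At $p=x$ all the means are nonpositive, which gives $N_T(x,x)\le\sqrt T$. For i.i.d. $\mathrm{Ber}(\alpha)$ outcomes, a constant report $\gamma$, and fixed $\theta$, the signs are i.i.d. Hence

$$\mathbb E\,M^{\mathrm{ind}}_T(X,\gamma\mathbf 1_T)=T\int_0^1\big((\gamma-\alpha)^2-(\theta-\alpha)^2\big)_+\,d\theta+O(\sqrt T).$$

The integral is zero if $\gamma=\alpha$ and positive otherwise. □

## 7 DISCUSSION

A small misreport saves error on one outcome and adds error on the other. Truthfulness limits the net cost to a fraction of the saving. Splicing shows that the saving is in turn controlled by the cost of giving up clairvoyance in that round. These costs telescope, so the proof never has to determine how the measure combines different rounds.

The choice $2/5$ only keeps the arithmetic simple. For $\beta\in(1/3,1/2)$, the coefficient $3/2$ in Lemma 4 becomes $\rho=(1-\beta)/\beta$. The same lines give $F_t-F_{t-1}\le(\rho-1)(G_t-G_{t-1})$, and so $F_T\le F_0/(2-\rho)$. This is weaker than the odds-ratio bound stated by Gokul et al. (2026), but it assumes truthfulness on only four values. We do not know the best factor under that assumption.

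## REFERENCES

Pahan Dewasurendra. No perfectly truthful sequential calibration measure. Manuscript, 2026.

Anagha Gokul, Jason Hartline, Lunjia Hu, Jonathan Ullman, and Yifan Wu. Truthful calibration measures for sequential prediction. *arXiv preprint arXiv:2608.21348*, 2026.

Nika Haghtalab, Mingda Qiao, Kunhe Yang, and Eric Zhao. Truthfulness of calibration measures. In *Advances in Neural Information Processing Systems*, volume 37, pp. 117237–117290, 2024.

Jason Hartline, Lunjia Hu, and Yifan Wu. A perfectly truthful calibration measure. In *Proceedings of the 39th Conference on Learning Theory*, PMLR 336, pp. 3185–3223, 2026.

Tanjim Hossain and Ryo Okui. The binarized scoring rule. *The Review of Economic Studies*, 80(3):984–1001, 2013.

Mingda Qiao and Eric Zhao. Truthfulness of decision-theoretic calibration measures. In *Proceedings of the 38th Conference on Learning Theory*, PMLR 291, pp. 4686–4739, 2025.

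Jens Witkowski, Rupert Freeman, Jennifer Wortman Vaughan, David M. Pennock, and Andreas Krause. Incentive-compatible forecasting competitions. *Management Science*, 69(3):1354–1374, 2023.
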